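# Sharp bounds on the number of power cones in conic formulations of the location problem with mixed norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chares and Glineur use $nm$ three-dimensional power cones to minimize a weighted sum of $m$ distances in $\mathbb R^n$, each measured in its own $p_i$-norm. We ask whether an exact formulation can use fewer, when $n\ge2$ and the exponents of the cones may be chosen freely.

We first show that, with any number of linear constraints, the product of the $m$ norm cones requires exactly $nm$ power cones whenever all $p_i$ lie in $(1,\infty)\setminus\{2\}$.

We then fix an instance with irrational exponents in which no two facilities share a coordinate. Its objective alone requires $nm$ power cones, even on a small open set and even if arbitrary semialgebraic constraints are allowed. With linear constraints, and for given $n$ and $m$, this extends to all but finitely many rational exponents.

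For arbitrary distinct facilities, we determine within a factor of two the number needed with semialgebraic constraints. For more general systems of norm constraints, we show that requiring a convex formulation can raise this number from at most $2k^2$ to $k^3$.

**Keywords:** nonsymmetric conic optimization, power cone, extended formulations, sum of norms, location problems, lower bounds.

## 1 Introduction

A convex problem in conic format consists of a linear objective, linear constraints, and blocks of variables that must lie in cones with known self-concordant barriers. The number of blocks governs the size of the Newton systems and the parameter of the barrier. The standard block for problems involving powers is the power cone

$$K_\beta=\{z\in\mathbb R_+\times\mathbb R_+\times\mathbb R:\ z_1^\beta z_2^{1-\beta}\ge|z_3|\},\qquad 0<\beta<1.$$

Chares and Glineur [5] apply this approach to the single-facility location problem

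$$\min_{x\in\mathbb R^n} g(x),\qquad g(x)=\sum_{i=1}^m c_i\|x-B_i\|_{p_i},\tag{1}$$

where $c_i>0$ and $1\le p_i<\infty$. Their formulation has $nm$ power cones, and they name its size as the likely cause of their running times. We study how far this number can be reduced. We assume throughout that $n\ge2$ and that the facilities $B_i$ are distinct.

A *formulation of size $N$* of a set $C$ is a description

$$C=\{y:\ \exists\,z=(z_1,\dots,z_N),\ (y,z)\in S,\ z_k\in K_{\beta_k}\text{ for all }k\},\tag{2}$$

where $S$ is semialgebraic. The exponents $\beta_k$ and the set $S$ may depend on $C$ in any way, and the complexity of $S$ is not counted. The formulation is *linear* if $S$ is a polyhedron, and *convex* if $S$ is convex.

Auxiliary variables can be projected out of $S$. Linear formulations therefore include all conic programs over power cones. Convex formulations allow, in addition, any number of second-order and semidefinite constraints.

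Our main results are the following.

- The least size of a linear formulation of the $p$-norm cone is $n$ for every $p\ne1,2$. These sizes add up over products of norm cones, and over the distance constraints of a planar instance (Theorem 4.1).
- The epigraph of $g$ has no formulation smaller than an explicit rank $\rho$, and it has one, possibly nonconvex, of size at most $2\rho$. If the exponents are irrational and no two facilities share a coordinate, then $\rho=nm$, and each power cone saved costs two exponential cones (Theorem 5.3).
- For linear formulations, the bound $nm$ for such facilities persists as long as the exponents avoid a finite set of rational numbers depending on $n$ and $m$ (Theorem 5.5).

## 2 The location problem and its formulations

### 2.1 Related previous work on small conic formulations

Let $P_p=\{(v,t)\in\mathbb R^n\times\mathbb R:\|v\|_p\le t\}$. The formulation in [5] rests on Nesterov's decomposition [14]:

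$$(v,t)\in P_p\iff\exists\,y:\ \sum_jy_j=t,\quad (y_j,t,v_j)\in K_{1/p}\quad(j=1,\dots,n).\tag{3}$$

For $p=2$, the tower of variables of Ben-Tal and Nemirovski [2] needs only $n-1$ copies of $K_{1/2}$.

The closest earlier work is that of Blanco and Martínez-Antón [3]. They compare several decompositions into power cones, the smallest of which is based on (3). They and Wang [18] also minimize the number of second-order cones for rational power cones, using mediated sets. We know of no published lower bound matching (3), even for a single norm.

General obstructions to conic formulations come from slack factorizations [9] and from chains of faces [17]. Li and Shu [10] bound the size of semidefinite descriptions of Euclidean balls and of $p$-balls with rational $p$. Bubeck, Cohen, Lee and Li [4] prove a nearly linear lower bound on the parameter of symmetric barriers for $p$-balls, $p\ne2$.

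Section 4 starts from a slack factorization as in [9] and from a Hessian rank count, a device familiar from algebraic complexity [11]. Such a count cannot exceed the number of variables, which is only $n$ for a fixed instance. To reach $nm$, Section 5 uses the differential forms with which Ax [1] proved the functional version of Schanuel's conjecture.

### 2.2 Three sets and a rank

Three convex sets are attached to (1):

$$\mathcal P=P_{p_1}\times\dots\times P_{p_m},\qquad \mathcal Q=\{(x,t):\|x-B_i\|_{p_i}\le t_i\ \ \forall i\},\qquad \operatorname{epi}g.$$

A formulation of one of them gives a formulation of the next, of the same kind and size. By (3), all three have linear formulations of size $nm$.

Let $I$ be the set of indices $i$ for which $p_i$ is irrational. Form a bipartite graph whose node set $\mathcal N$ consists of the indices $i\in I$ and the distinct pairs $(j,B_{ij})$ with $i\in I$, and join each $i$ to its $n$ pairs. Two facilities *share a coordinate* if $B_{ij}=B_{lj}$ for some $j$. Writing $\mathbf 1_\nu$ for the unit vector of a node $\nu$, put

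$$e_{ij}=\mathbf 1_{(j,B_{ij})}-\mathbf 1_i,\qquad \rho=\operatorname{rank}_{\mathbb Q}\{\,p_ie_{ij}\bmod\mathbb Q^{\mathcal N}:\ i\in I,\ 1\le j\le n\,\}.\tag{4}$$

The rank is taken in $(\mathbb R/\mathbb Q)^{\mathcal N}$, and $|I|\le\rho\le n|I|$. We have $\rho=n|I|$ if no two facilities share a coordinate, and also if $1$ and the $p_i$, $i\in I$, are linearly independent over $\mathbb Q$. For a common irrational exponent, $\rho$ is the number of nodes minus the number of connected components.

We do not assume that $m$ is large. It is suggested in [5] that $x$ can be restricted to the affine hull of the facilities, but this can fail for non-Euclidean norms. For the three unit vectors of $\mathbb R^3$, with equal weights and a common $p>1$, every coordinate of the optimum equals $1/(1+2^{1/(p-1)})$. This point lies in the affine hull only if $p=2$.

## 3 From formulations to local models

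### 3.1 Selecting an analytic solution

Call a set or map *definable* if it is first-order definable, with real parameters, in the real field with the exponential and the restricted analytic functions. This includes semialgebraic sets and the map $(a,\beta)\mapsto a^\beta$. We use two standard facts [6, 7].

- **Choice.** A definable family of nonempty sets has a definable selection.
- **Cell decomposition.** A definable set can be partitioned into finitely many connected analytic manifolds, compatibly with finitely many given definable subsets, so that finitely many given definable maps are analytic on each part.

Let $\varphi$ be analytic and definable on a nonempty open set $U$. A *model* of $\varphi$ on $U$, of size $N$, consists of a semialgebraic set $S$ and exponents $\beta_1,\dots,\beta_N$ such that

$$\varphi(x)=\min\{\tau:\ (x,\tau,z)\in S,\ z_k\in K_{\beta_k}\ \forall k\}\qquad(x\in U).$$

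A *solution* is a definable choice $z(x)$ of a minimizer, and we write $Z(x)=(x,\varphi(x),z(x))$. All boxes below are open.

The cone $K_\beta$ is the disjoint union of six pieces: its interior, the origin, two open rays, and the two *sheets* $\{z_1,z_2>0,\ \pm z_3=z_1^\beta z_2^{1-\beta}\}$. A block of an analytic solution is *moving* if it stays on one sheet and the ratio $a_k=z_{k1}/z_{k2}$ is not constant.

A model on a box is *reduced* if it has an analytic solution whose blocks are all moving and lie on the positive sheet. It is *flat* if $S$ is convex and open in its affine hull.

**Lemma 3.1.** *Let $z$ be a solution of a model of $\varphi$ on $U$. Every point of some dense open subset of $U$ lies in a box on which $z$ is analytic and its moving blocks are the blocks of a reduced model of $\varphi$. If $S$ is a polyhedron, this model can be taken flat.*

*Proof.* By cell decomposition, every point of a dense open set lies in a box on which $z$ is analytic and each block stays in one piece. If $S$ is a polyhedron, we may also assume that $Z(x)$ stays in the relative interior of one face, and we replace $S$ by that relative interior.

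On a smaller box, each block that is not moving stays in a subset of its cone that is the origin, an open ray or an open ball. Add these conditions to $S$ and project those blocks out. The minimum is unchanged, because feasible points have only been removed and $Z(x)$ has been kept. Relatively open convex sets remain so under these operations. Finally, change the sign of $z_{k3}$ where needed. $\square$

### 3.2 Distributing the cones among the norms

Following Xue and Ye [19], we allow affine maps inside the norms. Let $v_1,\dots,v_m:\mathbb R^D\to\mathbb R^n$ be affine and surjective, and let $H_i$ be the space of affine functions spanned by the components of $v_i$. We consider

$$\mathcal C=\{(x,t):\|v_i(x)\|_{p_i}\le t_i\ \ \forall i\},\qquad\text{where }\dim(H_i\cap H_l)\le1\text{ for }i\ne l.\tag{5}$$

The set $\mathcal P$ has this form. So does $\mathcal Q$ when $n=2$, because the affine functions that vanish at two distinct points of the plane form a one-dimensional space.

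**Lemma 3.2.** *Suppose that $\mathcal C$ has a convex formulation of size $N$. Then each norm $\|\cdot\|_{p_i}$ has a reduced model on a box disjoint from the coordinate hyperplanes, and the sizes of these models add up to at most $N$. If the formulation is linear, the models can be taken flat.*

*Proof.* Put $t_i(x)=\|v_i(x)\|_{p_i}$, and choose a definable $z(x)$ that makes $(x,t(x),z(x))$ feasible. Take a box $U$ on which $z$ is analytic, no component of any $v_i$ vanishes, and each block is either identically zero or nowhere zero. Add the equations $z_k=0$ to $S$ for the blocks of the first type.

The image $S_i$ of $S$ under $(x,t,z)\mapsto(v_i(x),t_i,z)$ gives a model of $\|\cdot\|_{p_i}$ on the open set $v_i(U)$. For $v\in v_i(U)$, consider the convex set

$$\Phi_i(v)=\{(v',\tau,z)\in S_i:\ z_k\in K_{\beta_k}\ \forall k,\ \ (v',\tau)\in\mathbb R_+(v,\|v\|_{p_i})\}.$$

Its projection on $(v',\tau)$ contains $(v,\|v\|_{p_i})$ in its relative interior. Relative interiors commute with linear maps [15, Theorem 6.6]. We can therefore select a solution $z^i(v)$ such that $(v,\|v\|_{p_i},z^i(v))$ lies in the relative interior of $\Phi_i(v)$.

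Choose $x_0\in U$ such that Lemma 3.1 applies to each $z^i$ at $v_i(x_0)$, and let $J_i$ be the set of moving blocks of $z^i$ there. It remains to show that the sets $J_i$ are disjoint.

Let $k\in J_i$, and let $v$ be near $v_i(x_0)$. The point $z^i_k(v)$ spans an exposed ray of $K_{\beta_k}$. The exposing functional is nonnegative on $\Phi_i(v)$ and vanishes at a relative interior point, so it vanishes on all of $\Phi_i(v)$. Hence, for $x$ near $x_0$, the nonzero vector $z_k(x)$ lies on the ray of $z_k^i(v_i(x))$.

Since $\Phi_i(v)$ depends only on the direction of $v$, we obtain $a_k(x)=\alpha(v_i(x))$ for a nonconstant analytic function $\alpha$ with $\langle\nabla\alpha(v),v\rangle=0$. Consequently, the affine function

$$x'\mapsto\langle\nabla a_k(x),x'-x\rangle=\langle\nabla\alpha(v_i(x)),v_i(x')\rangle$$

belongs to $H_i$ and vanishes at $x$.

If also $k\in J_l$ with $l\ne i$, this function belongs to $H_i\cap H_l$. The nonzero elements of that space all have the same zero set, which is contained in a hyperplane. Thus $\nabla a_k=0$ off a hyperplane, although $a_k$ is not constant. This is a contradiction. $\square$

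## 4 Proof of optimality among linear formulations

Consider a flat reduced model, of size $N$, of $\varphi=\|\cdot\|_p$ with $1<p<\infty$, on a box $U$ disjoint from the coordinate hyperplanes. After sign changes, $U$ lies in the positive orthant. There $\nabla^2\varphi(x)$ has rank $n-1$ and kernel $\mathbb Rx$.

### 4.1 Estimating the number of cones from the Hessian

Put $\chi_k(z_k)=z_{k1}^{\beta_k}z_{k2}^{1-\beta_k}-z_{k3}$. For $x'\in U$, the point $Z(x')$ minimizes $\tau-\langle\nabla\varphi(x'),x\rangle$, with value zero, subject to

$$(x,\tau,z)\in S,\qquad x\in U,\qquad z>0,\qquad \chi_k(z_k)\ge0\ \ \forall k.$$

The first three conditions define a relatively open convex set. Since every block is moving, a suitable average of points $Z(x)$ satisfies all the remaining inequalities strictly. Lagrange multipliers $\lambda_k(x')\ge0$ therefore exist. We select them definably and shrink $U$ so that they are analytic.

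Put $z_k^*(x')=\lambda_k(x')\nabla\chi_k(z_k(x'))$. The linear function $\tau-\langle\nabla\varphi(x'),x\rangle-\sum_k\langle z_k^*(x'),z_k\rangle$ is constant on $S$ and vanishes at $Z(x')$. Evaluating it at $Z(x)$ gives

$$\varphi(x)-\langle\nabla\varphi(x'),x\rangle=\sum_{k=1}^N\langle z_k^*(x'),z_k(x)\rangle=\sum_{k=1}^N\lambda_k(x')\,z_{k2}(x)\,\Delta_k(a_k(x),a_k(x')),\tag{6}$$

where

$$\Delta_k(a,b)=\beta_kb^{\beta_k-1}a+(1-\beta_k)b^{\beta_k}-a^{\beta_k}.$$

The function $\Delta_k$ and its first derivatives vanish when $a=b$. Differentiating (6) twice in $x$ at $x=x'$ yields

$$\nabla^2\varphi=\sum_{k=1}^N\lambda_kz_{k2}\,\beta_k(1-\beta_k)a_k^{\beta_k-2}\,\nabla a_k\nabla a_k^T.\tag{7}$$

In particular $N\ge n-1$.

### 4.2 Finding a plane curve when $N=n-1$

Suppose that $N=n-1$. By (7), all $\lambda_k$ are positive and the vectors $\nabla a_k(x)$ form a basis of $x^\perp$. The $a_k$ are thus local coordinates on a level set of $\varphi$. Let $\Gamma$ be a short arc of this level set on which $a_2,\dots,a_N$ are constant, parametrized by $a_1=e^s$. Put

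$$X(x)=(\varphi(x),x),\qquad Y(x)=(1,-\nabla\varphi(x)),$$

so that the left side of (6) is $\langle Y(x'),X(x)\rangle$. We claim that, on $\Gamma$, $X$ is a linear function of $z_1$ and $Y$ is a linear function of $z_1^*$.

Suppose that $\sum_l\gamma_lz_1(x^l)=0$ with $x^l\in\Gamma$, and write $\sum_l\gamma_lX(x^l)=(\xi_0,\xi)$. In the corresponding combination of the identities (6), the terms with $k=1$ cancel. The other terms vanish, together with their gradients in $x'$, at every $x'\in\Gamma$. Therefore

$$\xi_0-\langle\nabla\varphi(x'),\xi\rangle=0,\qquad\nabla^2\varphi(x')\xi=0\qquad(x'\in\Gamma).$$

So $\xi$ is a multiple of every point of $\Gamma$. This forces $\xi=0$, and then $\xi_0=0$.

Similarly, suppose that $\sum_l\gamma_lz_1^*(x^l)=0$, and write $\sum_l\gamma_lY(x^l)=(\xi_0,\xi)$. The same argument in the variable $x$ gives $\xi_0\nabla\varphi(x)+\xi=0$ on $\Gamma$. As $\nabla\varphi$ is not constant there, $(\xi_0,\xi)=0$. This proves the claim.

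Write $\beta=\beta_1$ and $q=p-1$. On $\Gamma$, the vector $z_1$ is a positive multiple of $(e^s,1,e^{\beta s})$, and $z_1^*$ is a positive multiple of $(\beta e^{-s},1-\beta,-e^{-\beta s})$. Since $\partial_j\varphi=(x_j/\varphi)^q$, the claim provides functions

$$f_0,\dots,f_n\in\operatorname{span}\{1,e^{\beta s},e^s\},\qquad f_0^*,\dots,f_n^*\in\operatorname{span}\{1,e^{-\beta s},e^{-s}\},$$

positive on a real interval, such that

$$x_j/\varphi=f_j/f_0,\qquad \partial_j\varphi=f_j^*/f_0^*=(f_j/f_0)^q.\tag{8}$$

The spheres of the $p$-norm and of its dual norm contain no three collinear points. The vectors $X(x)$, $x\in\Gamma$, therefore span at least three dimensions, and so do the vectors $Y(x)$. Hence each of the two families of functions spans the whole three-dimensional space containing it.

### 4.3 Comparing growth in the complex plane

The $f_j$ and $f_j^*$ are entire functions of $s$. By the spanning property, neither family has a common zero, and uniformly on $\mathbb C$

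$$\log\max_j|f_j|=(\operatorname{Re}s)_++O(1),\qquad\log\max_j|f_j^*|=(-\operatorname{Re}s)_++O(1).\tag{9}$$

By (8), the meromorphic function $(f_j^*)'/f_j^*-qf_j'/f_j$ does not depend on $j$. Its poles are at most simple, and its residue at any point is $\operatorname{ord}f_j^*-q\operatorname{ord}f_j$. Choosing $j$ with $f_j\ne0$ at that point shows that the residue is nonnegative. Choosing $j$ with $f_j^*\ne0$ shows that it is nonpositive. The function is therefore entire.

The real part of a suitable primitive is a harmonic function $h$ on $\mathbb C$ such that $|f_j^*|=e^h|f_j|^q$ for every $j$. The constant of integration is common to all $j$ by (8). Taking the maximum over $j$ and using (9), we get

$$h(s)=(-\operatorname{Re}s)_+-q(\operatorname{Re}s)_++O(1).$$

Averaging over the circle $|s|=R$ gives $h(0)=(1-q)R/\pi+O(1)$ for all $R$. Hence $q=1$. Thus $N=n-1$ is possible only for $p=2$, and we obtain our first result.

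**Theorem 4.1.** *Put $\kappa(1)=0$, $\kappa(2)=n-1$, and $\kappa(p)=n$ for all other $p\in(1,\infty)$. The least size of a linear formulation of a set $\mathcal C$ satisfying (5) is $\sum_i\kappa(p_i)$. This applies to $\mathcal P$ for every $n\ge2$, and to $\mathcal Q$ for $n=2$.*

*Proof.* Lemma 3.2 gives a flat reduced model of each norm, and we have just shown that its size is at least $\kappa(p_i)$. The bound is attained by using linear constraints when $p_i=1$, the tower of variables when $p_i=2$, and (3) otherwise. $\square$

## 5 Proof of the bounds for a fixed instance

We now allow any semialgebraic $S$ and ask only for the objective. Consider a reduced model of $g$, of size $N$, on a box $U$ that avoids the hyperplanes $x_j=B_{ij}$.

### 5.1 A relation between differential forms

Let $M$ be the field of quotients of real analytic functions on $U$, and let $\Omega$ be its space of Kähler differentials over $\mathbb R$. This is the $M$-vector space generated by symbols $df$, subject only to $\mathbb R$-linearity and the product rule. The chain rule thus holds in $\Omega$ for algebraic operations, but need not hold for irrational powers. Put

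$$\theta=dg-\sum_j\partial_jg\,dx_j,\qquad\omega_k=\beta_k\frac{da_k}{a_k}-\frac{db_k}{b_k},\qquad\text{where }b_k=\frac{z_{k3}}{z_{k2}}=a_k^{\beta_k}.$$

**Lemma 5.1.** *The form $\theta$ is an $M$-linear combination of $\omega_1,\dots,\omega_N$.*

*Proof.* Let $F=(F_1,F_2,\dots)$ be a finite list of generators of the ideal of real polynomials vanishing on $Z(U)$, and let $V$ be their real zero set. Put

$$\psi_k=\beta_k\log(z_{k1}/z_{k2})-\log(z_{k3}/z_{k2}),$$

and note that $\nabla\psi_k$ has rational entries. For $x_0$ in a dense open subset of $U$, two conditions hold at $Z(x_0)$:

1. Each polynomial in a fixed description of $S$ either vanishes on $V$ or is nonzero at this point.
2. The Jacobians of $F$ and of $(F,\psi)$ attain their largest ranks along $Z(U)$.

By the first condition, $V\subseteq S$ near $Z(x_0)$. A minor that vanishes on $Z(U)$ vanishes on $V$, once denominators are cleared. So both ranks are maximal on $V$, and constant on $V$ near $Z(x_0)$.

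By Whitney's theorem [12, Theorem 2.3], $V$ is a manifold near this point, with tangent space $\ker\nabla F$. By the constant rank theorem, $V\cap\{\psi=0\}$ is a manifold there too, with tangent space $\ker\nabla(F,\psi)$.

The points of this last manifold are feasible, so $\tau-g(x)$ has a local minimum on it at $Z(x_0)$. Hence $(-\nabla g(x_0),1,0)$ lies in the row space of $\nabla(F,\psi)$. Since this holds on a dense open set, a comparison of minors shows that it holds over $M$.

Now pair the rows with $(dx,dg,dz)$. The rows $\nabla F_l$ give $d(F_l(Z))=0$, the rows $\nabla\psi_k$ give $\omega_k$, and $(-\nabla g,1,0)$ gives $\theta$. $\square$

We can also compute $\theta$ directly. Put

$$t_i=\|x-B_i\|_{p_i},\qquad u_{ij}=\frac{|x_j-B_{ij}|}{t_i},\qquad w_{ij}=u_{ij}^{p_i},\qquad\eta_{ij}=p_i\frac{du_{ij}}{u_{ij}}-\frac{dw_{ij}}{w_{ij}}.$$

From $\sum_jw_{ij}=1$ we get $\sum_jdw_{ij}=0$, and therefore

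$$\sum_jw_{ij}\eta_{ij}=p_i\Big(\sum_j\frac{w_{ij}\,dx_j}{x_j-B_{ij}}-\frac{dt_i}{t_i}\Big)=\frac{p_i}{t_i}\Big(\sum_j\partial_jt_i\,dx_j-dt_i\Big).$$

If $p_i$ is rational, then $\eta_{ij}=0$. Thus

$$\theta=-\sum_{i\in I}\sum_{j=1}^n\frac{c_i}{p_i}\,t_iw_{ij}\,\eta_{ij}.\tag{10}$$

### 5.2 Separating the terms of the objective

Attach to the nodes of $\mathcal N$ the positive functions $r_i=t_i$ and $r_{(j,b)}=|x_j-b|$.

**Lemma 5.2.** *On $U$, each of the following families is linearly independent over $\mathbb R$:*

*(a) the functions $t_iw_{ij}$, for $i\in I$ and $1\le j\le n$;*

*(b) the constant $1$ together with the functions $\log r_\nu$, $\nu\in\mathcal N$.*

*Proof.* Write $x=(\zeta,\hat x)$ and $B_i=(B_{i1},\hat B_i)$, and put $R_i(\hat x)=\|\hat x-\hat B_i\|_{p_i}$. For fixed $\hat x$, the function

$$T_i=t_i^{p_i}=(\pm(\zeta-B_{i1}))^{p_i}+R_i^{p_i}$$

extends holomorphically in $\zeta$ to the upper half-plane. Its zeros there are simple. They are the points $B_{i1}+\xi R_i(\hat x)$, where $\xi$ ranges over a fixed finite set of numbers with positive imaginary part. For $i\in I$ this set is nonempty, because $p_i>1$.

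We claim that, for $\hat x$ in a dense open set, the functions $T_i$, $i\in I$, have pairwise disjoint zeros. Otherwise analyticity gives an identity $B_{i1}+\xi R_i=B_{l1}+\xi'R_l$ with $i\ne l$. Its imaginary part shows that $R_l$ is a constant multiple of $R_i$. Since $R_i$ is not constant, it follows that $B_{i1}=B_{l1}$. Euler's identities for $R_i$ and $R_l$ then give $\langle\hat B_l-\hat B_i,\nabla R_i\rangle=0$, that is,

$$\sum_{j\ge2}\pm(B_{lj}-B_{ij})\,|x_j-B_{ij}|^{p_i-1}=0.$$

Hence $B_l=B_i$, which is excluded.

Fix such an $\hat x$ and an index $i\in I$. Continue a given linear relation in $\zeta$ towards a zero of $T_i$, along a path that avoids all other zeros.

In case (a), the terms with index $i$ add up to

$$T_i^{1/p_i-1}\sum_j\gamma_{ij}(\pm(x_j-B_{ij}))^{p_i},$$

and all other terms are holomorphic at the zero. As $1/p_i-1$ is not an integer, the sum over $j$ vanishes identically in $\zeta$. This holds for a dense set of $\hat x$, so all $\gamma_{ij}$ are zero.

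In case (b), $\log t_i$ is the only term that is unbounded near the zero, so its coefficient vanishes. The remaining functions, $1$ and the distinct $\log|x_j-b|$, are independent. $\square$

### 5.3 Estimating the number of power cones

As in [1], each partial derivative acts on $\Omega$ by $\mathcal L_j(f\,dh)=\partial_jf\,dh+f\,d(\partial_jh)$. In particular $\mathcal L_j(df/f)=d(\partial_jf/f)$, so every $\mathcal L_j$ annihilates all the forms $\omega_k$ and $\eta_{il}$.

Forms annihilated by all $\mathcal L_j$ are independent over $M$ as soon as they are independent over $\mathbb R$. To see this, take a shortest $M$-linear relation, scaled so that one coefficient is $1$. Applying $\mathcal L_j$ gives a shorter relation, which must be trivial. All the coefficients are therefore constant.

Let $W$ be the real span of the $\omega_k$ and the $\eta_{ij}$, and let $\ell$ be a real linear functional on $W$ that vanishes on the $\omega_k$. By the preceding paragraph, $\ell$ extends $M$-linearly to the $M$-span of $W$. Lemma 5.1 gives $\ell(\theta)=0$. By (10) and Lemma 5.2(a), every $\ell(\eta_{ij})$ is then zero. We conclude that

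$$\eta_{ij}\in\operatorname{span}_{\mathbb R}\{\omega_1,\dots,\omega_N\}\qquad(i\in I,\ 1\le j\le n).\tag{11}$$

To bound the rank of the $\eta_{ij}$, we use a lemma of Ax and Rosenlicht [1], [16, Proposition 4]. It states that if $\gamma_1,\gamma_2,\dots\in\mathbb R$ are linearly independent over $\mathbb Q$ and a finite sum $\sum_l\gamma_l\,df_l/f_l+dh$ is zero in $\Omega$, then each $f_l$ is algebraic over $\mathbb R$, and hence constant. With $G=\mathbb Q\otimes_{\mathbb Z}(M^\times/\mathbb R^\times)$, this means that the map

$$\mathbb R\otimes_{\mathbb Q}G\to\Omega/dM,\qquad\gamma\otimes f\mapsto\gamma\,df/f\tag{12}$$

is injective.

By Lemma 5.2(b), the map $\gamma\mapsto r^\gamma=\prod_\nu r_\nu^{\gamma_\nu}$ embeds $\mathbb R^{\mathcal N}$ in $G$. It sends $e_{ij}$ to $u_{ij}$ and $p_ie_{ij}$ to $w_{ij}$. So the class of $\eta_{ij}$ is the image under (12) of

$$p_i\otimes e_{ij}-1\otimes p_ie_{ij}.\tag{13}$$

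Reducing the second factor modulo $\mathbb Q^{\mathcal N}$ removes the first term. By (4), the resulting vectors have real rank $\rho$. The $\eta_{ij}$ therefore have rank at least $\rho$, and (11) gives

$$N\ge\rho.\tag{14}$$

### 5.4 Allowing exponential cones

Suppose that the model also has $E$ blocks in the exponential cone

$$K_{\exp}=\operatorname{cl}\{z:\ z_2>0,\ z_1\ge z_2e^{z_3/z_2}\}.$$

This cone consists of its interior, a polyhedral face, and the sheet on which $\psi=z_3/z_2-\log(z_1/z_2)$ vanishes. Blocks off the sheet are absorbed into $S$ as in Lemma 3.1.

The gradient of $\psi$ is rational, so the proof of Lemma 5.1 applies. A block on the sheet contributes the form $da-db/b$, where $a=z_3/z_2$ and $b=e^a$. This form is annihilated by every $\mathcal L_j$. Thus (11) holds with these forms added to the right side.

By the injectivity of (12), the tensors (13) lie in $\mathbb R\otimes G_0$, where $G_0\subseteq G$ is spanned by two elements for each power cone and one for each exponential cone. Since $1$ and $p_i$ are independent over $\mathbb Q$, both $e_{ij}$ and $p_ie_{ij}$ lie in $G_0$. If no two facilities share a coordinate, these $2n|I|$ vectors are independent over $\mathbb Q$. In that case

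$$2N+E\ge2n|I|.\tag{15}$$

Conversely, two exponential cones can replace a power cone (see Friberg [8]). Indeed, $z\in K_\beta$ if and only if there are $y,s_1,s_2$ with

$$|z_3|\le y,\qquad(z_1,y,s_1),\ (z_2,y,s_2)\in K_{\exp},\qquad\beta s_1+(1-\beta)s_2=0.\tag{16}$$

### 5.5 A formulation whose size is close to the rank

Let $\sigma$ be the number of distinct irrational exponents, so that $\sigma\le|I|\le\rho$. Choose $\rho$ edges $(i,j)$ whose vectors in (4) form a basis, and call them *basic*.

Introduce positive variables $r_\nu$ and $w_{ij}$, and put $u_{ij}=r_{(j,B_{ij})}/r_i$. Require $r_{(j,b)}$ to equal $|x_j-b|$ when $x_j\ne b$, and $1$ otherwise.

For each basic edge, impose $(w_{ij},1,u_{ij})\in K_{1/p_i}$. For each of the $\sigma$ exponents $p$, impose

$$\Big(\prod w_{ij}^{-1},\ 1,\ \prod u_{ij}^{-1}\Big)\in K_{1/p},$$

with products over the basic edges that have $p_i=p$. These $\rho+\sigma$ constraints together say exactly that $w_{ij}=u_{ij}^{p_i}$ on the basic edges.

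For any other edge, $p_ie_{ij}$ is a rational combination of the basic vectors plus a vector of $\mathbb Q^{\mathcal N}$. So $u_{ij}^{p_i}$ is a monomial with rational exponents in the $r_\nu$ and the basic $w$'s. Require $w_{ij}$ to equal this monomial.

Finally, for $i\in I$ require $t_i\ge0$ and, when $x\ne B_i$,

$$\sum_{j:\,x_j\ne B_{ij}}w_{ij}=1,\qquad t_i\ge r_i.$$

The equation says that $r_i=\|x-B_i\|_{p_i}$. For $i\notin I$, impose $\|x-B_i\|_{p_i}\le t_i$ directly. All the conditions other than the cone constraints are semialgebraic, so we have a formulation of $\mathcal Q$ of size $\rho+\sigma$. It is not convex in general.

We can now collect the results of this section.

**Theorem 5.3.** *Consider an instance of (1) with $n\ge2$ and distinct facilities.*

*(a) Every model of $g$ on a nonempty open set has size at least $\rho$. So does every formulation of $\operatorname{epi}g$ or of $\mathcal Q$.*

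*(b) Both sets have a formulation of size $\rho+\sigma\le2\rho$, and a convex formulation of size $n|I|$.*

*(c) Suppose that all exponents are irrational and that no two facilities share a coordinate. Then $\operatorname{epi}g$ has a formulation with $N$ power cones and $E$ exponential cones if and only if $2N+E\ge2nm$, and this formulation can be taken linear.*

*Proof.* Part (a) follows from Lemma 3.1 and (14). The first formulation in (b) was just constructed. The second applies (3) to the irrational norms and places the other norm constraints in $S$. Part (c) follows from (15), (3) and (16). $\square$

**Corollary 5.4.** *The least size of a convex formulation of a set $\mathcal C$ satisfying (5) is $n|I|$.*

*Proof.* A single irrational norm has $\rho=n$. Lemma 3.2 and Theorem 5.3(a) give the lower bound, and (3) attains it. $\square$

### 5.6 Passing to rational exponents

A rational norm can be placed entirely inside a semialgebraic $S$, so for rational exponents we return to linear formulations.

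Fix $n$ and $m$. Let $\mathcal X\subseteq[1,\infty)^m$ be the set of exponent vectors with the following property. For some positive weights and some facilities that share no coordinate, $g$ has a model of size less than $nm$ on some box, in which $S$ is the intersection of an affine subspace and an open ball.

All these objects are described by a bounded number of real parameters, so $\mathcal X$ is definable. By Theorem 5.3(a), every point of $\mathcal X$ has a rational coordinate.

Partition $\mathcal X$ into finitely many connected analytic manifolds. Each is covered by the countably many hyperplanes $p_i=a$, $a\in\mathbb Q$. By Baire's theorem, one of these hyperplanes contains a nonempty open part of the manifold. By analyticity it contains the whole manifold. Let $\mathcal E_{n,m}$ be the finite set of values $a$ obtained in this way.

**Theorem 5.5.** *For every $n\ge2$ and $m\ge1$ there is a finite set $\mathcal E_{n,m}\subset\mathbb Q$ with the following property. If no $p_i$ belongs to $\mathcal E_{n,m}$ and no two facilities share a coordinate, then the least size of a linear formulation of $\operatorname{epi}g$ is $nm$.*

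*Proof.* By Lemma 3.1, a smaller linear formulation gives a flat reduced model of size less than $nm$, whatever its number of linear constraints. Replace $S$ by a small ball in its affine hull around some $Z(x_0)$, and shrink the box accordingly. This shows that $(p_1,\dots,p_m)\in\mathcal X$, so some $p_i$ belongs to $\mathcal E_{n,m}$. $\square$

## 6 Comparison with the formulation of Chares and Glineur

The test problems of [5] have exponents uniformly distributed in $[1,3]$ and facilities uniformly distributed in a cube. With probability one, such an instance satisfies the hypotheses of Theorem 5.3(c), and the formulation of [5] has the least possible size.

Table 1 compares this case with three structured families. All rows use one common irrational exponent $p$, and $k\ge2$.

**Table 1: Number of power cones**

| Set | Using (3) | Least size, $S$ convex | Least size, any $S$ |
|---|---|---|---|
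| $\operatorname{epi}g$, no shared coordinate | $nm$ | $nm$ | $nm$ |
| $\operatorname{epi}g$, grid $\{1,\dots,k\}^n$, $n$ even | $nm$ | between $m+nk-1$ and $2m+n\sqrt m$ | $m+nk-1$ or $m+nk$ |
| $\mathcal Q$, grid $\{1,\dots,k\}^2$ | $2m$ | $2m$ | $m+2k-1$ or $m+2k$ |
| $\mathcal C$, lines of $\mathbb F_k^2$, $k$ prime | $k^3$ | $k^3$ | at most $2k^2$ |

For a grid, the graph of Section 2.2 is connected and has $m+nk$ nodes, so $\rho=m+nk-1$. The third row then follows from Theorem 5.3 and Corollary 5.4.

For the upper bound in the second row, split the coordinates into two halves. The facilities have $\sqrt m$ distinct projections on each half, and (3) bounds the distances to all of them with $n\sqrt m$ cones. Each full distance is the $p$-norm of two partial distances and costs two more cones. This formulation is linear. On large grids it saves a factor of nearly $n/2$, so the hypothesis on shared coordinates cannot be dropped.

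In the last row, the variables are indexed by $\mathbb F_k^2$, and $v_i(x)$ is the restriction of $x$ to the $i$-th of the $k^2$ non-vertical lines. This incidence pattern is the one behind Nechiporuk's bound for monotone circuits [13]. Two lines share at most one point, so (5) holds and Corollary 5.4 gives $k^3$.

Without convexity, use one cone per point to impose $y_j\ge|x_j|^p$, and let $T_i$ be the sum of the $y_j$ on line $i$. Then require either $T_i=0\le t_i$, or else $T_i,t_i>0$ and $(1/T_i,1,1/t_i)\in K_{1/p}$. This uses $2k^2$ cones. Convexity can therefore raise the size from at most $N$ to the order of $N^{3/2}$.

## 7 Concluding remarks

One power cone for each coordinate of each distance is the exact minimum in several settings. With linear constraints, this holds for the product of norm cones when no exponent is $1$ or $2$. With arbitrary semialgebraic constraints, it holds for the objective of any instance with irrational exponents and no shared coordinates.

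These bounds concern exact descriptions by power cones, and they are not bounds on running time. They leave room for approximate formulations, for other cones (a tower of three-dimensional $p$-cones uses $(n-1)m$ blocks [3]), and for the partial minimization of the barrier proposed in [5].

Two questions remain open. The set $\mathcal E_{n,m}$ must contain $1$ and $2$, but our proof does not identify its other elements. The least size of a convex formulation of $\operatorname{epi}g$ is also not determined in general when $\rho<n|I|$.
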